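\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\s}[1]{\mathrm{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\title{On Stability and Stealth Under One-Signed-Kernel Feedback:\\ Exponential and Doubly Exponential Laws for Integrator Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-input--single-output loops closed by a stable controller whose impulse-response kernel has one sign. For uniformly controllable and observable linear time-varying systems with bounded, uniformly continuous coefficients, we characterize when such a controller can stabilize the loop exponentially. In particular, a non-positive kernel can stabilize a chain of $q$ integrators for every $q$. We then determine how stealthy the sensor attack $t^q/q!$ can be against this chain. Let $\gamma$ be the peak it produces in the actuation signal, maximized over launch times. With no sign constraint, $\gamma\le 3$ is attained with $q$ controller states. Over stabilizing non-positive kernels, the infimum of $\gamma$ is $e^{\Theta(q)}$ if the kernel may vary with time, and $\exp(e^{\Theta(q)})$ if it may not. In the latter case the sensitivity peak obeys the same law, and the least controller order is $e^{\Theta(q)}$.

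\medskip\noindent\emph{Keywords:} Cyber security of control systems, positive systems, strong stabilization, fundamental limitations
\end{abstract}

\section{Introduction}
A false data injection attack (FDIA) on a sensor is most dangerous when it leaves the monitored signals almost unchanged \citep{pasq,teix}. Integrators make this easy, since they turn a bounded actuation signal into an unbounded output that can cancel an unbounded injection.

\citet{hs} made this precise for linear time-varying (LTV) loops with $q$ integrators. Under stability and kernel-comparison assumptions, they proved that a polynomial FDIA of degree $a$ has a bounded effect on the actuation signal if $a\le q$, and a vanishing effect if $a<q$. Their controllers have non-negative impulse-response kernels. They left open the case of non-positive kernels, which is negative feedback through a weighted average of past measurements.

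Two questions stand in the way of a theory for either sign. The first is whether such loops can work at all. The stability assumed by \citet{hs} concerns the actuation signal and not the state. For a stable controller, their assumptions force the gain to fade, so the state is not exponentially stable (Remark~\ref{rem:fade}). Moreover, a long chain of integrators appears to need derivative action, which a kernel of one sign does not obviously supply. The second question is quantitative. A detector has a fixed threshold, so the size of the deviation matters, and not only its finiteness. We address both questions.

Stabilization by a stable time-invariant controller is governed by the parity interlacing property of \citet{ybl}; see also \citet{vid}. The required order can be large \citep{ss}, and periodic controllers can remove some limitations of time-invariant ones \citep{kpt}. These works place no sign constraint on the kernel. Integrator chains can be stabilized by several delayed measurements with unconstrained gains \citep{nm,fs}, and $q$ such terms are needed \citep{knmm}. For $q=2$, gains of one sign suffice, as the stability charts of \citet{hb} show. \citet{darbha} and \citet{gr} impose a sign on the impulse response of the closed loop rather than of the controller. We are not aware of an earlier stabilizability criterion for one-signed controller kernels, or of bounds on their cost in terms of $q$.

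All systems below are single-input--single-output, and all controllers are linear with exponentially decaying kernels. Our contributions are as follows.
\begin{enumerate}
\item \textbf{(time-varying stabilization):} Consider a uniformly controllable and observable LTV system with bounded, uniformly continuous coefficients. A non-positive kernel can stabilize it if, and only if, on every window of some fixed length, either the system contracts or its own kernel reaches a fixed positive level. The mirror statement holds for non-negative kernels (Theorem~\ref{thm:ltv}).
\item \textbf{(time-invariant stabilization):} A minimal time-invariant system is stabilized by negative feedback through identical first-order lags with non-negative weights, provided its numerator is positive from $0$ up to the largest real part of its unstable poles. This covers every integrator chain (Theorem~\ref{thm:lti}).
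\item \textbf{(exponential law):} For a chain of $q$ integrators, the least peak caused by the FDIA of degree $q$ and unit weight is $e^{\Theta(q)}$ over time-varying non-positive stabilizing kernels, when the launch time is arbitrary. The lower bound holds for either sign, and with any LTV plant of peak gain at most one in series (Theorem~\ref{thm:exp}).
\item \textbf{(doubly exponential law):} Over time-invariant non-positive stabilizing kernels, this peak and the least sensitivity peak are both $\exp(e^{\Theta(q)})$, and the least controller order is $e^{\Theta(q)}$. A fixed stable time-invariant plant with non-negative kernel and unit static gain may be placed in series (Theorem~\ref{thm:dexp}).
\end{enumerate}

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. Three constructions are deferred to the appendices.

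\emph{Notations:} The indicator of a set $I$ is $\mathbf 1_I$, and $\hat v$ is the Laplace transform of $v$. For a real power series $f$, we write $[f]_j$ for the coefficient of $z^j$, and $|f|_r:=\sum_j|[f]_j|r^j$. This norm is submultiplicative. We write $f\succeq k$ if $[f]_j\ge[k]_j$ for all $j$. This relation is preserved under multiplication by any series $\succeq0$. A quantity is $\Theta(q)$ if it lies between two positive multiples of $q$ for all large $q$.

\section{Preliminaries on Volterra Kernels and Analytic Functions}\label{sec:prelim}
A \emph{kernel} is a measurable, locally bounded function $f(t,\tau)$ on $0\le\tau\le t$. Kernels are composed by
\[
(f\circ k)(t,\tau):=\int_\tau^t f(t,\sigma)k(\sigma,\tau)\dd\sigma ,
\]
and powers of kernels refer to this product. If $j+1$ kernels are bounded by $M$ on a triangle $t_0\le\tau\le t\le t_0+T$, their composition is bounded there by $M^{j+1}T^j/j!$. Hence the Neumann series below converge uniformly on such triangles, and they are Lipschitz functions of their factors, with constants depending only on $M$ and $T$.

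\begin{defn}
A kernel $f$ is \emph{\textbf{stable}} if $|f(t,\tau)|\le Me^{-\lambda(t-\tau)}$ for some $M,\lambda>0$. It is \emph{\textbf{one-signed}} if $f\ge0$ everywhere or $f\le0$ everywhere. It is \emph{\textbf{time-invariant}} if it depends only on $t-\tau$.
\end{defn}

All our lower bounds come from the following form of Hadamard's three-lines theorem.

\begin{lem}\label{lem:three}
Let $q\ge2$ and $0<m_1\le m_2$. Let $\phi$ be holomorphic near the strip $1/q\le\re s\le2$, with $|\phi|\le m_0$ on the strip. If $|\phi(1)|\ge m_1$ and $|\phi|\le m_22^{-q}$ on the line $\re s=2$, then
\[
m_0\ge 2^{q-1}m_1^2/m_2 .
\]
\end{lem}
\begin{proof}
The logarithm of $\sup_y|\phi(x+iy)|$ is convex in $x$ \citep[Theorem~12.8]{rudin}. Comparing $x=1/q,\,1,\,2$ gives $m_1^{2q-1}\le m_0^q(m_22^{-q})^{q-1}$. Thus $m_0\ge2^{q-1}m_1(m_1/m_2)^{(q-1)/q}$, and $m_1/m_2\le1$.
\end{proof}

The upper bounds use two classical inequalities.

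\begin{lem}[\citealp{young}; Bernstein, see \citealp{timan}]\label{lem:classic}\leavevmode
\begin{enumerate}[label=\alph*)]
\item For all $n\ge1$ and real $x$, $\sum_{j=1}^n\cos(jx)/j\ge-1$.
\item A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^n$ at every $z\in\mathbb C$.
\end{enumerate}
\end{lem}

\section{System Description and Problem Formulation}\label{sec:setup}
\subsection{Setup}
We keep the signal names of \citet{hs}. The loop has two parts.
\begin{itemize}
\item The \emph{forward path} $\mathcal G$ has scalar input $u_\s q$ and scalar output $y_\s p$:
\[
\dot x=A(t)x+B(t)u_\s q,\qquad y_\s p=C(t)x .
\]
Its coefficients are continuous and bounded. Its transition matrix is $\Phi$, and its kernel is $g(t,\tau):=C(t)\Phi(t,\tau)B(\tau)$.

We write $\mathcal G=\mathcal{PQ}$ if $\mathcal G$ is a chain $\mathcal Q$ of $q\ge1$ integrators, $u_\s p^{(q)}=u_\s q$, followed by a plant $\mathcal P$ with $n_\s p\ge0$ states and input--output map
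\[
y_\s p(t)=D_\s p(t)u_\s p(t)+\int_0^tg_\s p(t,\tau)u_\s p(\tau)\dd\tau .
\]
For the \emph{unity-gain plant} $y_\s p=u_\s p$, we have $g(t,\tau)=(t-\tau)^{q-1}/(q-1)!$.

\item The \emph{controller} has a stable kernel $g_\s c$ and receives the measurement corrupted by the FDIA $y_\s a$:
\[
u_\s q(t)=\int_0^tg_\s c(t,\tau)u_\s c(\tau)\dd\tau,\qquad u_\s c=y_\s p+y_\s a .
\]
It need not be finite-dimensional.
\end{itemize}

\begin{defn}\label{def:stab}
Let $x(t)=\Psi(t,t_0)x(t_0)$ be the solution of
\begin{equation}\label{eq:loop}
\dot x(t)=A(t)x(t)+B(t)\int_{t_0}^tg_\s c(t,\tau)C(\tau)x(\tau)\dd\tau .
\end{equation}
The kernel $g_\s c$ is \emph{\textbf{stabilizing}} if it is stable and $\|\Psi(t,t_0)\|\le Me^{-\lambda(t-t_0)}$ for some $M,\lambda>0$ and all $t\ge t_0\ge0$.
\end{defn}

By superposition, a forcing term $d$ in \eqref{eq:loop} adds $\int_{t_0}^t\Psi(t,\tau)d(\tau)\dd\tau$ to the solution. Let $p(t,\tau):=C(t)\Psi(t,\tau)B(\tau)$, and let $R$ be the closed-loop kernel from $y_\s a$ to $u_\s q$. Then
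\begin{equation}\label{eq:neumann}
p=\sum_{j\ge0}(g\circ g_\s c)^j\circ g,\qquad
R=g_\s c+g_\s c\circ p\circ g_\s c=\sum_{j\ge0}(g_\s c\circ g)^j\circ g_\s c .
\end{equation}
Both kernels are stable when $g_\s c$ is stabilizing.

In the time-invariant case, let $N/D$ be the transfer function of $\mathcal G$, where $D(s)=\det(sI-A)$, and let $-K(s)$ be that of the controller. If $g_\s c$ is stabilizing, then $\hat\Psi=(sI-A+BKC)^{-1}$ is holomorphic near the closed right half-plane. Taking determinants gives
\begin{equation}\label{eq:char}
D(s)+N(s)K(s)\ne0,\qquad\re s\ge0 .
\end{equation}
For stable rational $K$, condition \eqref{eq:char} is also sufficient, because it makes the closed-loop characteristic polynomial Hurwitz.

\subsection{Problem Statement}
Let $\mathcal G=\mathcal{PQ}$ start at rest. The FDIA of degree $a$, weight $h$ and launch time $t_0\ge0$ is
\begin{equation}\label{eq:fdia}
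y_\s a(t)=h\,\frac{(t-t_0)^a}{a!}\,\mathbf 1_{[t_0,\infty)}(t).
\end{equation}
Following \citet{hs}, it is \emph{$\epsilon$-stealthy} if $\sup_t|u_\s q(t)|\le\epsilon$, and \emph{untraceable} if also $u_\s q(t)\to0$.

\begin{defn}
The \emph{\textbf{exposure}} of the loop is
\[
\gamma:=\sup_{t\ge t_0\ge0}\left|\int_{t_0}^tR(t,\tau)\frac{(\tau-t_0)^q}{q!}\dd\tau\right|\in[0,\infty].
\]
\end{defn}
Thus the FDIA of degree $q$ and weight $h\neq0$ is $\epsilon$-stealthy for all launch times exactly when $|h|\gamma\le\epsilon$. In a time-invariant loop the launch time plays no role.

The exposure does not depend on the unit of time. Indeed, in the time $t'=\sigma t$ the input of the chain is $\sigma^{-q}u_\s q$, while the unit FDIA is multiplied by $\sigma^q$. The controller kernel becomes
\begin{equation}\label{eq:scale}
\sigma^{-q-1}g_\s c(t'/\sigma,\tau'/\sigma).
\end{equation}

\begin{rem}
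For the unity-gain plant, $u_\s c^{(q)}=u_\s q+y_\s a^{(q)}$ after the launch. So \eqref{eq:fdia} acts on \eqref{eq:loop} as an initial state if $a<q$, and as a constant forcing if $a=q$. Under any stabilizing kernel, it is therefore untraceable in the first case, and $\gamma<\infty$ in the second. For this plant, the sign of the kernel can only affect whether stabilizing kernels exist and how large $\gamma$ is.
\end{rem}

\begin{prob}\label{prob}
Which forward paths admit a one-signed stabilizing kernel? For a loop with $q$ integrators, how small can the exposure be under such a kernel?
\end{prob}

\section{Stability and Stealth Under One-Signed-Kernel Feedback}\label{sec:main}
We first treat existence, and then bound the exposure for time-varying and for time-invariant kernels.

\subsection{Existence of Stabilizing Kernels}
\begin{assum}\label{as:ltv}
The functions $B$ and $C$ are uniformly continuous. For some $T_0>0$, the Gramians
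\begin{align*}
W_\s c(t)&:=\int_t^{t+T_0}\Phi(t,\tau)B(\tau)B(\tau)^\top\Phi(t,\tau)^\top\dd\tau,\\
W_\s o(t)&:=\int_t^{t+T_0}\Phi(\tau,t)^\top C(\tau)^\top C(\tau)\Phi(\tau,t)\dd\tau
\end{align*}
have inverses that are bounded uniformly in $t\ge0$.
\end{assum}

\begin{thrm}\label{thm:ltv}
Suppose Assumption~\ref{as:ltv} holds. A non-positive stabilizing kernel exists if, and only if, there are $T,\delta>0$ such that, for every $t_0\ge0$,
\begin{equation}\label{eq:window}
\|\Phi(t_0+T,t_0)\|\le\tfrac12\qquad\text{or}\qquad\max_{t_0\le\tau\le t\le t_0+T}g(t,\tau)\ge\delta .
\end{equation}
The same holds for non-negative kernels, with $-g$ in place of $g$.
\end{thrm}

For sufficiency, the controller sends a pulse through the forward path to create a parity relation, in the sense of \citet{cw}, with non-negative weights. Subtracting a large multiple of this relation from a control law fixes its sign without changing its effect.

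\begin{proof}
Replacing $(B,g_\s c)$ by $(-B,-g_\s c)$ reduces the last claim to the first.

\emph{Necessity.} Let $g_\s c\le0$ be stabilizing. Take $T\ge2T_0$ and $\delta\le1$, and consider a window $[t_0,t_0+T]$ on which $g<\delta$. Put $g_-:=\min\{g,0\}$, and let $p_-$ be the series for $p$ in \eqref{eq:neumann} with $g_-$ in place of $g$. All its terms are non-positive, so $|g_-|\le|p_-|$. On the window, $|g-g_-|\le\delta$, and hence $|p-p_-|\le M_T\delta$ with $M_T$ independent of $t_0$ and $\delta$. Since $p$ is stable, we obtain on the window
\[
|g(t,\tau)|\le Me^{-\lambda(t-\tau)}+(M_T+1)\delta .
\]
With $t_1:=t_0+T-T_0$, we have
\[
W_\s o(t_1)\Phi(t_1,t_0)W_\s c(t_0)=\int_{t_1}^{t_1+T_0}\!\!\int_{t_0}^{t_0+T_0}\Phi(t,t_1)^\top C(t)^\top g(t,\tau)B(\tau)^\top\Phi(t_0,\tau)^\top\dd\tau\dd t .
\]
Therefore $\|\Phi(t_0+T,t_0)\|\le M'\bigl(e^{-\lambda T}+(M_T+1)\delta\bigr)$, with $M'$ independent of $t_0$, $T$ and $\delta$. Choosing $T$ large and then $\delta$ small gives \eqref{eq:window}.

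\emph{Sufficiency.} Choose $m\ge1$ with $2^{-m}e^{2T_0\sup\|A\|}\le\frac12$. Divide time into blocks, each made of consecutive intervals $I_1,I_2,I_3$ of lengths $T_0,mT,T_0$. The kernel will vanish unless $t$ and $\tau$ lie in the same block. It suffices to make it bounded and non-positive, and to make each block reduce the norm of the state by at least one half. Below, $y_\s a=0$, and all bounds are uniform over the blocks.

Split $I_2$ into $m$ windows of length $T$. If all of them satisfy the first alternative in \eqref{eq:window}, set $g_\s c=0$ on the block.

Otherwise, note that $g$ is uniformly continuous on $\{0\le t-\tau\le mT\}$. Hence $I_2$ contains intervals $J$ and $J'$ of a fixed length, with $J$ before $J'$, such that $g\ge\delta/2$ on $J'\times J$. So $\kappa:=\int_{J'}\int_Jg(t,\tau)\dd\tau\dd t$ is bounded away from zero.

Apply no input on $I_1$. By observability, the state $x_0$ at the start of the block equals $\int_{I_1}\psi\,y_\s p$ for a bounded function $\psi$. In particular, the integral over $J'$ of the free response from $x_0$ equals $\int_{I_1}\chi\,y_\s p$ for a bounded function $\chi$. For $t\in I_2$, set
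\begin{equation}\label{eq:pulse}
g_\s c(t,\tau):=-\mu\,\mathbf 1_J(t)\mathbf 1_{I_1}(\tau),\qquad\mu:=(1+\sup|\chi|)/\kappa .
\end{equation}
Then $\int_{J'}y_\s p=\int_{I_1}(\chi-\mu\kappa)y_\s p$. That is, for every $x_0$,
\begin{equation}\label{eq:parity}
\int\omega(\tau)y_\s p(\tau)\dd\tau=0,\qquad\omega:=(\mu\kappa-\chi)\mathbf 1_{I_1}+\mathbf 1_{J'}\ge\mathbf 1_{I_1}.
\end{equation}
The state at the start of $I_3$ is a bounded linear function of $x_0$. By controllability, there is a bounded function $k$ on $I_3\times I_1$ such that the input $\int_{I_1}k(t,\tau)y_\s p(\tau)\dd\tau$ steers the state to zero by the end of $I_3$. For $t\in I_3$, set
\begin{equation}\label{eq:dead}
g_\s c(t,\tau):=k(t,\tau)\mathbf 1_{I_1}(\tau)-\omega(\tau)\sup|k|\le0 .
\end{equation}
By \eqref{eq:parity}, this produces the same input. Hence the block maps every $x_0$ to zero.
\end{proof}

\begin{rem}\label{rem:periodic}
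Suppose, in addition, that $\mathcal G$ has periodic or constant coefficients and is not exponentially stable. Then a non-positive stabilizing kernel exists exactly when $g$ is positive somewhere, and a non-negative one exactly when $g$ is negative somewhere. A chain of integrators thus admits the former and not the latter.
\end{rem}

We turn to time-invariant kernels, and to controllers of the form
\begin{equation}\label{eq:lags}
K(s)=\sum_{j=1}^nc_j\Bigl(\frac{\alpha}{s+\alpha}\Bigr)^j,\qquad\alpha>0,\quad c_j\ge0 .
\end{equation}
This is a cascade of $n$ identical lags with non-negative weights, so $-K$ has a stable non-positive kernel. In the variable $z=\alpha/(s+\alpha)$, the design becomes a question about polynomials.

\begin{lem}\label{lem:poly}
Let $\mathsf d,\mathsf n$ be coprime real polynomials with $\mathsf d(0)=1$ and $\mathsf n(0)=0$, and let $0<r<1$. Suppose that $\mathsf d$ has no zero in $|z|\le r$, that $\mathsf n$ has no negative zero, and that $\mathsf n>0$ on $[r,1]$. Then there is a polynomial $\mathsf c\succeq0$ such that $\mathsf d+\mathsf n\mathsf c$ has no zero in $|z|\le1$.
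\end{lem}
The proof is in Appendix~\ref{app:poly}.

\begin{thrm}\label{thm:lti}
Let $\mathcal G$ be time-invariant, with $N$ and $D$ coprime. Let $\rho$ be the maximum of $0$ and the real parts of the zeros of $D$.
\begin{enumerate}[label=\alph*)]
\item If $N>0$ on $[0,\rho]$, then some controller of the form \eqref{eq:lags} is stabilizing.
\item If a time-invariant non-positive kernel is stabilizing, then $N(\sigma)>0$ at every $\sigma\ge0$ with $D(\sigma)\le0$.
\end{enumerate}
In particular, let $\mathcal G=\mathcal{PQ}$, where $\mathcal P$ is exponentially stable with transfer function $P$. Then a time-invariant non-positive stabilizing kernel exists if, and only if, $P(0)>0$.
\end{thrm}
\begin{proof}
a) Choose $\rho'>\rho$ with $N>0$ on $[0,\rho']$. Take $\alpha$ so large that all real zeros of $N$ exceed $-\alpha$ and all zeros of $D$ satisfy $|s+\alpha|<\alpha+\rho'$. With $z=\alpha/(s+\alpha)$, the polynomials
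\[
\mathsf d(z):=\frac{D(s)}{(s+\alpha)^{\deg D}},\qquad\mathsf n(z):=\frac{zN(s)}{(s+\alpha)^{\deg D}}
\]
satisfy the hypotheses of Lemma~\ref{lem:poly} for $r=\alpha/(\alpha+\rho')$. Since $\re s\ge0$ implies $|z|\le1$, the controller $K=z\,\mathsf c(z)$ satisfies \eqref{eq:char}.

b) The function $D+NK$ is positive for large real $s$, and hence on $[0,\infty)$ by \eqref{eq:char}. The claim follows because $K\ge0$ there.

For $\mathcal G=\mathcal{PQ}$ we have $\rho=0$ and $D(0)=0$, and $N(0)$ has the sign of $P(0)$.
\end{proof}

\subsection{Stealth Under Time-Varying Kernels}
For the rest of this section, $\mathcal G=\mathcal{PQ}$. For a stable kernel $g_\s c$, define
\[
\beta(\sigma):=\limsup_{t\to\infty}\int_0^t|g_\s c(t,\tau)|e^{-\sigma(t-\tau)}\dd\tau,\qquad\sigma\ge0 .
\]
The exponential bound on $g_\s c$ makes $\beta$ bounded and Lipschitz.

\begin{lem}\label{lem:gain}
If $g_\s c$ is stabilizing, then $\beta(0)>0$.
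\end{lem}
\begin{proof}
Start \eqref{eq:loop} at $t_0$ with $u_\s p(t_0)=1$ and all other states zero. Then $y_\s p$ is bounded uniformly in $t_0$. If $\beta(0)=0$, then $\sup_t|u_\s q(t)|\to0$ as $t_0\to\infty$. So $u_\s p(t_0+T)\to1$ for every fixed $T$, which contradicts Definition~\ref{def:stab}.
\end{proof}

\begin{rem}\label{rem:fade}
Under their Assumption~1, \citet[Lemma~5]{hs} show that $\int_0^tg_\s c(t,\tau)\tau^q\dd\tau$ is bounded, where $g_\s c\ge0$. Splitting the integral at $t/2$ shows that a stable kernel with this property has $\beta(0)=0$. It is therefore not stabilizing in the sense of Definition~\ref{def:stab}.
\end{rem}

\begin{thrm}\label{thm:exp}
Let $q\ge2$.
\begin{enumerate}[label=\alph*)]
\item Suppose $|D_\s p(t)|+\int_0^t|g_\s p(t,\tau)|\dd\tau\le1$ for all $t$. Then every one-signed stabilizing kernel has
\[
\gamma\ge\frac{2^q}{16q}.
\]
\item For the unity-gain plant, some periodic non-positive stabilizing kernel has $\gamma\le c^q$, where $c$ is an absolute constant.
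\end{enumerate}
\end{thrm}
\begin{proof}
Part b) is proved in Appendix~\ref{app:periodic}. For a), we may assume $\gamma<\infty$. By Lemma~\ref{lem:gain}, $\beta(\sigma)=\sigma^q/4$ for some $\sigma>0$. The rescaling \eqref{eq:scale} preserves $\gamma$ and the hypothesis on $\mathcal P$, so we may assume $\beta(1)=1/4$.

For kernels restricted to $t_0\le\tau\le t$, use the submultiplicative norm
\[
\|f\|:=\sup_{t\ge t_0}\int_{t_0}^t|f(t,\tau)|e^{-(t-\tau)}\dd\tau .
\]
The kernel of $\mathcal Q$ has norm $1$, so $\|g\|\le1$. Fix $t_0$ so large that $\|g_\s c\|\le0.26$. Then \eqref{eq:neumann} gives
\[
\|R\|\le\frac{0.26}{0.74}<0.36,\qquad\|R-g_\s c\|\le\frac{0.26^2}{0.74}<0.092 .
\]
Since $g_\s c$ has one sign, there are arbitrarily large $t$ with $\bigl|\int_{t_0}^tg_\s c(t,\tau)e^{-(t-\tau)}\dd\tau\bigr|\ge0.245$. For such a $t$, we transform one row of $R$, as in \citet{zadeh}. Put $r(\xi):=R(t,t-\xi)$ for $0\le\xi\le t-t_0$, and $r(\xi):=0$ afterwards. Then
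\[
|\hat r(1)|\ge0.15,\qquad|\hat r(s)|\le0.36\quad\text{for }\re s\ge1 .
\]

Let $v(\xi):=\int_0^\xi r(\zeta)(\xi-\zeta)^q/q!\dd\zeta$, so that $\hat v=\hat r/s^{q+1}$. For $\xi\le t-t_0$, the number $v(\xi)$ equals $u_\s q(t)$ under the unit FDIA of degree $q$ launched at $t-\xi$. Hence $|v(\xi)|\le\gamma$ there. Since $R$ is stable, we also have $|v(\xi)|\le M\xi^q$ for all $\xi$, with $M$ independent of $t$. Thus, for $\re s\ge1/q$,
\[
|\hat v(s)|\le m_0:=q\gamma+M\int_{t-t_0}^\infty\xi^qe^{-\xi/q}\dd\xi .
\]
Lemma~\ref{lem:three}, with $m_1=0.15$ and $m_2=0.18$, gives $m_0\ge2^q/16$. Letting $t\to\infty$ completes the proof.
\end{proof}

\subsection{Stealth Under Time-Invariant Kernels}
\begin{assum}\label{as:lti}
The plant $\mathcal P$ is time-invariant and exponentially stable, with $g_\s p\ge0$ and $D_\s p\ge0$. Its transfer function satisfies $P(0)=1$.
\end{assum}
This includes the unity-gain plant. Let $L:=PK/s^q$, let $S:=1/(1+L)$ be the sensitivity function, and let $\|S\|_\infty:=\sup_{\re s>0}|S(s)|$.

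A stable time-invariant controller leaves $S$ with no zeros or poles in the open right half-plane. We can therefore work with $\log S$, as \citet{gp} did for optimal stable controllers. Applying Lemma~\ref{lem:three} to this logarithm produces a second exponential. The matching upper bound rests on the next lemma, proved in Appendix~\ref{app:dexp}.

\begin{lem}\label{lem:dexp}
Let $q\ge1$ and $m:=200q^3\,244^q$. There is a polynomial $\mathsf k\succeq0$ of degree at most $5qm$, with $\mathsf k(0)=0$, such that $U_*:=(1-z)^q+z^q\mathsf k$ has no zero in $|z|\le1$ and $|1/U_*|_1\le2e^m$.
\end{lem}

\begin{thrm}\label{thm:dexp}
Let $q\ge2$, and suppose Assumption~\ref{as:lti} holds.
\begin{enumerate}[label=\alph*)]
\item Every time-invariant non-positive stabilizing kernel satisfies
\[
\min\{1+\gamma,\ \|S\|_\infty\}\ge\frac1{5q}\exp\Bigl(\frac{2^q}{60}\Bigr).
\]
\item If, moreover, $K$ is rational of degree $n_\s c$, then $n_\s c+n_\s p+q\ge2^q/60$.
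\item Some stabilizing controller of the form \eqref{eq:lags} has $n\le c^q$ and $\max\{\gamma,\|S\|_\infty\}\le\exp(c^q)$, where $c$ is an absolute constant.
\end{enumerate}
\end{thrm}
\begin{proof}
We begin with facts needed for both a) and b). The product $PK$ is the transform of a non-negative function, so $|P(s)K(s)|\le P(\sigma)K(\sigma)$ whenever $\re s\ge\sigma\ge0$. By \eqref{eq:char}, $s^q+PK$ has no zero in $\re s\ge0$, and in particular $K(0)>0$. Thus $L$ decreases from $\infty$ to $0$ along the positive axis. After rescaling time, $L(1)=\frac12$, and then $|L(s)|\le\frac12|s|^{-q}$ for $\re s\ge1$.

Let $f$ be the holomorphic logarithm of $1+L$ on $\re s>0$ that is real on the positive axis. It is the principal logarithm for $\re s\ge1$. Since $-\log(1-x)\le2x\log2$ on $[0,\frac12]$,
\begin{equation}\label{eq:f}
f(1)=\log\tfrac32\in(0.405,\,0.406),\qquad|f(s)|\le0.7\cdot2^{-q}\le0.2\quad\text{for }\re s=2 .
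\end{equation}

a) Let $M:=\min\{1+\gamma,\|S\|_\infty\}$. It is finite and at least $1$, because $S$ is continuous on $\re s\ge0$ and tends to $1$ at infinity. Under the unit FDIA of degree $q$ launched at $0$,
\begin{equation}\label{eq:uhat}
\hat u_\s q=-\frac1s\,\frac K{s^q+PK},\qquad S=1+sP\hat u_\s q .
\end{equation}
As $|P|\le1$ and $|\hat u_\s q|\le\gamma/\re s$, we obtain $|S(s)|\le M|s|/\re s$.

Put $b(s):=1+\log(Mqs)$. For $\re s\ge1/q$ we have $\re b\ge1$, $|\im b|\le\pi/2$ and $\re f=-\log|S|\ge1-\re b$. Hence
\[
\re(f+2b)\ge1+\re b\ge|b| .
\]
So $\phi:=f/(f+2b)=1-2b/(f+2b)$ is holomorphic and bounded by $3$ there.

Let $\mu:=2\log(Mq)+3$. By \eqref{eq:f}, $|f+2b|\le\mu$ at $s=1$, and $|f+2b|\ge\mu$ on $\re s=2$. Lemma~\ref{lem:three} applies with $m_0=3$, $m_1=0.4/\mu$ and $m_2=0.7/\mu$, and gives $\mu\ge2^q/27$. Therefore $Mq\ge\exp(2^q/54-3/2)$, which implies the claim.

b) Now $1+L$ is a ratio of two monic polynomials of equal degree, at most $n_\s c+n_\s p+q$, with no zeros in $\re s>0$. On that half-plane each linear factor has argument in $(-\pi/2,\pi/2)$. Hence $|\im f|\le\nu:=\pi(n_\s c+n_\s p+q)$, and $\phi:=f/(f+2i\nu)$ is holomorphic and bounded by $1$. Since $\nu\ge2\pi$, \eqref{eq:f} allows $m_1=0.2/\nu$ and $m_2=0.36/\nu$ in Lemma~\ref{lem:three}. This gives $\nu\ge2^q/18$, and $18\pi<60$.

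c) Put $z=1/(s+1)$ and $K:=\mathsf k(z)$, with $\mathsf k$ from Lemma~\ref{lem:dexp}. Then $s^q+K=U_*/z^q$ has no zero in $\re s\ge0$. The function
\[
Z:=\frac K{s^q+K}=1-\frac{(1-z)^q}{U_*}
\]
is a power series in $z$ with no constant term, and each $z^j$ with $j\ge1$ is the transform of a probability density. Writing $\|\cdot\|_{L^1}$ for the norm of the impulse response, we get $\|Z\|_{L^1}\le1+2^{q+1}e^m$.

The plants $P_\eta(s):=P(\eta s)$ form an approximate identity as $\eta\to0^+$. Choose $\eta$ with $\|(P_\eta-1)Z\|_{L^1}\le\frac12$. The factorization
\begin{equation}\label{eq:factor}
s^q+P_\eta K=(s^q+K)\bigl(1+(P_\eta-1)Z\bigr)
\end{equation}
shows that $K$ stabilizes $P_\eta/s^q$, and that $\|K/(s^q+P_\eta K)\|_{L^1}\le2\|Z\|_{L^1}$. By \eqref{eq:uhat}, this number bounds both $\gamma$ and $\|S\|_\infty-1$. Rescaling time gives the controller $\eta^qK(s/\eta)$ for the plant $P$. It has the form \eqref{eq:lags}, with $n\le5qm$ and the same $\gamma$ and $\|S\|_\infty$.
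\end{proof}

\begin{rem}
Under the hypotheses of Theorem~\ref{thm:dexp}-a), an $\epsilon$-stealthy FDIA \eqref{eq:fdia} of degree $q$ must have $|h|/\epsilon$ doubly exponentially small in $q$. This is not a free defense, since the sensitivity peak is also doubly exponential. The bounds concern the FDIA \eqref{eq:fdia}, and we make no claim about attackers who shape its onset.
\end{rem}

\section{Examples}\label{sec:ex}
\subsection*{Example 1 (Removing the sign constraint):}
Take the unity-gain plant, and first the improper controller $K_0=(s+1)^q-s^q$. It gives $S=s^q/(s+1)^q$, so $\|S\|_\infty=1$. Under the unit FDIA of degree $q$, \eqref{eq:uhat} gives
\[
u_\s q(t)=e^{-t}\mathcal L_{q-1}(t)-1,
\]
where $\mathcal L_{q-1}$ is the Laguerre polynomial. Since $|\mathcal L_{q-1}(t)|\le e^{t/2}$ for $t\ge0$ \citep[Section~7.21]{szego}, we have $|u_\s q|\le2$.

Now let $K=K_0/(1+\eta s)^q$, which is stable and strictly proper with $q$ states. Apply \eqref{eq:factor} to $K_0$, with $(1+\eta s)^{-q}$ in place of $P_\eta$. It shows that $K$ is stabilizing for small $\eta$, and that $K/(s^q+K)$ tends to $K_0/(s+1)^q$ in $\|\cdot\|_{L^1}$. So $\gamma\le3$ and $\|S\|_\infty\le2$ for small $\eta$. Together with Section~\ref{sec:main}, this gives the following picture for a chain of $q$ integrators.

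\begin{center}
\begin{tabular}{lc}
\hline
Stable controller kernels & Infimum of $\gamma$ over stabilizing kernels\\
\hline
no sign constraint & at most $3$\\
non-positive, time-varying & $e^{\Theta(q)}$\\
non-positive, time-invariant & $\exp(e^{\Theta(q)})$\\
non-negative & none is stabilizing\\
\hline
\end{tabular}
\end{center}
For instance, a time-invariant non-positive stabilizing kernel has $\gamma>10^{27}$ when $q=12$, and needs more than $17{,}000$ states when $q=20$.

\subsection*{Example 2 (Stabilizing non-negative-kernel feedback):}
Let $q=1$ and $P(s)=(1-s)/(1+s)$. Then $g(t,\tau)=1-2e^{-(t-\tau)}$ is negative for $t-\tau<\log2$. By Remark~\ref{rem:periodic}, a time-varying non-negative kernel stabilizes this loop. No time-invariant non-negative kernel does, by Theorem~\ref{thm:lti} applied to $-P$.

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{as:ltv}, we characterized the LTV systems that a stable one-signed kernel can stabilize. Every integrator chain can be stabilized by a non-positive kernel, even a time-invariant one. The sign constraint then governs the size of the deviation caused by the FDIA of degree $q$. Its least value is exponential in $q$ for time-varying kernels and doubly exponential for time-invariant ones.

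The bases in our upper and lower bounds do not match, and finding the exact ones remains open. So do a necessary and sufficient version of Theorem~\ref{thm:lti} for arbitrary unstable systems, and the multivariable case.

\appendix
\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
Step~1 is the usual interpolation by an exponential from the theory of strong stabilization \citep{vid}. Step~2 is a variant of the idea of \citet{poincare} that a suitable multiplier turns positive values into positive coefficients.

\begin{proof}
\emph{Step 1: a solution with no sign constraint.} Fix $r'\in(r,1)$ such that $\mathsf d$ has no zero in $|z|\le r'$. We claim that there are real polynomials $\mathsf c_0$, arbitrarily small on $|z|\le r'$, such that $U_0:=\mathsf d+\mathsf n\mathsf c_0$ has no zero in $|z|\le1$.

Near $|z|\le r'$, take the branch of $\log\mathsf d$ that vanishes at $0$. The zeros of $\mathsf n$ in $r'<|z|\le1$ are non-real, so near them we can choose branches of $\log\mathsf d$ that respect conjugation. Hermite interpolation gives a real polynomial $p_1$ such that $(\log\mathsf d-p_1)/\mathsf n$ is holomorphic at every zero of $\mathsf n$ in $|z|\le1$. Let $p_2$ be a Taylor polynomial of this quotient at $0$. Then
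\[
(e^{p_1+\mathsf np_2}-\mathsf d)/\mathsf n
\]
is holomorphic near $|z|\le1$, and tends to $0$ uniformly on $|z|\le r'$ as the order of $p_2$ grows. A Taylor polynomial of this function of high enough order serves as $\mathsf c_0$, because the exponential has no zeros. This proves the claim.

Put $F:=\mathsf n/U_0$, and define $F_1$ by $F=F(r)+(1-z/r)F_1$. As $\mathsf c_0\to0$ on $|z|\le r'$, Cauchy's estimates show that $|F_1|_r$ stays bounded and $|\mathsf c_0|_r\to0$. So we can fix $\eta>0$ and $\mathsf c_0$ with
\begin{equation}\label{eq:eta}
e^{\eta|F_1|_r}\le\tfrac32,\qquad|\mathsf c_0|_r\le\eta/2 .
\end{equation}
Choose $\bar r>1$ such that $U_0$ has no zero in $|z|\le\bar r$ and $\mathsf n>0$ on $[r,\bar r]$. Since $U_0(0)=1$, we have $F>0$ on $[r,\bar r]$.

\emph{Step 2: a slowly varying multiplier.} For an integer $m>\deg\mathsf c_0$, $m\ge1$, let $r_j:=r$ for $j\le m$, and $r_j:=\min\{\bar r,\,r+(j-m)/m\}$ for $j>m$. Put
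\[
\Omega(z):=\sum_{j\ge0}w_jz^j,\qquad w_0:=1,\quad w_j:=w_{j-1}/r_j .
\]
This series converges for $|z|<\bar r$. For any real series $f$ that is holomorphic near $|z|\le\bar r$,
\[
\frac{[f\Omega]_j}{w_j}=\sum_{i=0}^j[f]_i\,r_jr_{j-1}\cdots r_{j-i+1}.
\]
For $j\le m$, this equals $\sum_{i\le j}[f]_ir^i$. In general, the product of $i$ factors differs from $r_j^i$ by at most $i^2\bar r^i/m$. Also $r_j^i\le i^2\bar r^i/m$ when $i>m$. Hence
\begin{equation}\label{eq:slow}
\left|\frac{[f\Omega]_j}{w_j}-f(r_j)\right|\le\frac1m\sum_{i\ge0}i^2|[f]_i|\,\bar r^i,\qquad j>m .
\end{equation}
We claim that, for large $m$,
\begin{equation}\label{eq:two}
F\Omega-F_1\succeq0,\qquad e^{\xi F_1}\Omega\succeq\frac12\sum_{j\le m}(z/r)^j\quad\text{for all }\xi\in[0,\eta].
\end{equation}
For the first relation, the coefficient of index $j\le m$ is $F(r)r^{-j}>0$. For $j>m$, use \eqref{eq:slow}, the positivity of $F$ on $[r,\bar r]$, and $|[F_1]_j|/w_j\le|[F_1]_j|\bar r^j\to0$.

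For the second relation, \eqref{eq:eta} gives $|e^{\xi F_1}-1|_r\le\frac12$, which settles $j\le m$. For $j>m$, apply \eqref{eq:slow} to $e^{\xi F_1}$. These functions have a common positive lower bound on $[r,\bar r]$, and the error in \eqref{eq:slow} is $O(1/m)$ uniformly in $\xi$.

\emph{Step 3: correcting the signs.} The function $U_0e^{\eta F\Omega}$ has no zero in $|z|<\bar r$. Since $U_0F=\mathsf n$, it equals $\mathsf d+\mathsf n\mathsf c_1$, where
\[
\mathsf c_1:=\mathsf c_0+\int_0^\eta\Omega\,e^{\xi F_1}\,e^{\xi(F\Omega-F_1)}\dd\xi .
\]
By \eqref{eq:two}, the last exponential is $\succeq1$. Thus \eqref{eq:two} and \eqref{eq:eta} give
\[
\mathsf c_1\succeq\mathsf c_0+\frac\eta2\sum_{j\le m}(z/r)^j\succeq0 .
\]
The Taylor polynomials of $\mathsf c_1$ converge uniformly on $|z|\le1$. One of high enough order is the required $\mathsf c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}-b)}\label{app:periodic}
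\begin{proof}
We use \eqref{eq:pulse}--\eqref{eq:dead} with $I_1=[0,1]$, $J=[1,2]$, $J'=[2,3]$ and $I_3=[3,4]$, repeated with period $4$. Write $O_q$ for any quantity whose modulus is at most $c^q$ for an absolute constant $c$.

\emph{Size of the kernel.} Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, which are bounded there by $\sqrt{2j+1}$. Put $\Pi(t,\tau):=\sum_{j<q}\ell_j(t)\ell_j(\tau)$. By Lemma~\ref{lem:classic}-b), $\Pi=O_q$ for $\tau\in I_1$ and complex $|t|\le5$.

The free response is a polynomial of degree less than $q$, so it equals $\int_0^1\Pi(t,\tau)y_\s p(\tau)\dd\tau$. We may thus take $\chi(\tau)=\int_2^3\Pi(t,\tau)\dd t=O_q$. Also $\kappa=(2^{q+1}-2)/(q+1)!\ge1/q!$, so $\mu=q!\,O_q$.

After the pulse, the free response is $\int_0^1\Pi_1(t,\tau)y_\s p(\tau)\dd\tau$, where
\[
\Pi_1(t,\tau):=\Pi(t,\tau)-\frac\mu{q!}\bigl((t-1)^q-(t-2)^q\bigr)=O_q,\qquad|t|\le5 .
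\]
Let $\vartheta$ be the polynomial with $\vartheta(3)=0$, $\vartheta(4)=1$ and $\vartheta'$ proportional to $(t-3)^{q-1}(4-t)^{q-1}$. It lies in $[0,1]$ on $I_3$, so it is $O_q$ for $|t|\le5$ by Lemma~\ref{lem:classic}-b).

Take $k:=-\partial_t^q(\vartheta\Pi_1)$. On $I_3$, the output is then $1-\vartheta$ times the free response, so the state vanishes at $t=4$. Cauchy's estimate on circles of radius $1$ gives $k=q!\,O_q$. Hence $g_\s c$ is non-positive and stabilizing, and $g_\s c=q!\,O_q$.

\emph{Size of the response.} Under the unit FDIA of degree $q$, with any launch time, $u_\s c^{(q)}=u_\s q+w$ with $|w|\le1$. Take the derivatives of $u_\s c$ of order less than $q$ as the state, and shift a given period to $[0,4]$. Let $b$ be the sum of $\int_0^tg(t,\tau)w(\tau)\dd\tau$ and the Taylor polynomial of $u_\s c$ of order $q-1$ at $0$.

By the support of $g_\s c$, we have $(g\circ g_\s c)^3=0$ within a period. So $u_\s c$ is obtained by applying $1+g\circ g_\s c+(g\circ g_\s c)^2$ to $b$. Since $\int_0^tg(t,\tau)\dd\tau\le4^q/q!$, it follows that
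\begin{equation}\label{eq:period}
\sup_{[0,4]}|u_\s q|\le q!\,O_q\sup_{[0,4]}|b| .
\end{equation}
The state at the end of a period does not depend on the state at its start, so we may compute it with the latter set to zero. In that case $b=O_q/q!$, and $u_\s q=O_q$ by \eqref{eq:period}. The Taylor polynomial passed to the next period is then
\[
\int_0^4\frac{(t-\tau)^{q-1}}{(q-1)!}\bigl(u_\s q(\tau)+w(\tau)\bigr)\dd\tau=O_q/q!,\qquad4\le t\le8 .
\]
Thus $b=O_q/q!$ in every period, and \eqref{eq:period} gives $\gamma=O_q$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dexp}}\label{app:dexp}
We start from a zero-free function with the required first $q+1$ coefficients and multiply it by an exponential. The exponential is chosen so that each term of its series absorbs the negative coefficients left by the preceding term.

\begin{proof}
\emph{Step 1: the ingredients.} Let $\theta:=e^{-1/q}$, and define
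\begin{gather*}
\Lambda:=q\sum_{i=1}^q\frac{z^i}i,\qquad U_0:=e^{-\Lambda},\qquad V:=\sum_{i=0}^q\binom{q+i-1}{i}z^i,\\
E:=\frac1{1-\theta z},\qquad Y:=(\theta z)^{q+1}E,\qquad H:=VY .
\end{gather*}
Here $\Lambda$ and $V$ are the Taylor polynomials of order $q$ of $-q\log(1-z)$ and $(1-z)^{-q}$. Hence
\[
U_0=(1-z)^q+O(z^{q+1}),\qquad U_0V=1+O(z^{q+1}).
\]
Also $H\succeq Y\succeq0$ and $V(1)=\binom{2q}{q}\le4^q$.

On the circle $|z|=1/\theta$, Lemma~\ref{lem:classic}-a) and the bound $e^x-1\le(e-1)x$ on $[0,1]$ give
\[
\re\Lambda\ge-q-q\sum_{i=1}^q\frac{e^{i/q}-1}{i}\ge-eq .
\]
On this circle $|V|\le e\,4^q$. Since $4e^e<61$, both $|U_0|$ and $|U_0V|$ are at most $M:=3\cdot61^q$ there. Cauchy's estimates now give
\begin{equation}\label{eq:c0}
U_0-(1-z)^q\succeq-MY,\qquad U_0V\succeq1-MY\succeq1-MH .
\end{equation}
Multiplying the second relation by $YH^{j-1}$ yields
\begin{equation}\label{eq:cA}
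U_0H^j\succeq YH^{j-1}-MYH^j,\qquad j\ge1 .
\end{equation}

\emph{Step 2: high powers are positive.} Let $j>3q$. The logarithm of $U_0E^{j-1}$ has non-negative coefficients, because $(j-1)\theta^i\ge3q/e>q$ for $i\le q$. So $U_0E^{j-1}\succeq0$. Consequently $X:=U_0E^j$ satisfies $X\succeq0$ and $(1-\theta z)X\succeq0$. By induction, $z^iX\preceq\theta^{-i}X$ for all $i$. Since $e^\Lambda\succeq0$ and $\Lambda(1/\theta)\le3q^2$,
\[
E^j=e^\Lambda X\preceq e^{\Lambda(1/\theta)}X\preceq e^{3q^2}X .
\]
Multiplying by $\bigl((\theta z)^{q+1}V\bigr)^j$ gives
\begin{equation}\label{eq:cB}
U_0H^j\succeq e^{-3q^2}H^j\succeq e^{-3q^2}YH^{j-1}\succeq0,\qquad j>3q .
\end{equation}

\emph{Step 3: telescoping.} Put $j_1:=3q+3q^2$, $\lambda:=eMj_1$ and $\mu_j:=\lambda^j/j!$, and let
\[
U:=U_0e^{\lambda H}=\sum_{j\ge0}\mu_jU_0H^j .
\]
Since $H=O(z^{q+1})$, each coefficient receives finitely many terms, and $U=(1-z)^q+O(z^{q+1})$.

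Set $\nu_j:=\mu_j$ for $0\le j\le3q$, and $\nu_j:=M\nu_{j-1}$ for $3q<j\le j_1$. For $1\le j\le j_1$ we have $\mu_j\ge eM\mu_{j-1}$, and hence
\[
M\nu_{j-1}\le\nu_j\le\mu_j,\qquad\nu_{j_1}\le e^{-3q^2}\mu_{j_1}.
\]
We bound the terms of $U$ as follows.
\begin{itemize}
\item For $j=0$, use \eqref{eq:c0}.
\item For $1\le j<j_1$, we have $\mu_jU_0H^j\succeq\nu_j(YH^{j-1}-MYH^j)$. This is \eqref{eq:cA}, after discarding $(\mu_j-\nu_j)U_0H^j$, which is zero or is $\succeq0$ by \eqref{eq:cB}.
\item For $j=j_1$, \eqref{eq:cB} gives $\mu_jU_0H^j\succeq\nu_jYH^{j-1}$.
\item For $j>j_1$, the term is $\succeq0$ by \eqref{eq:cB}.
\end{itemize}
Adding these bounds, we obtain
\begin{equation}\label{eq:pos}
U-(1-z)^q\succeq\sum_{j=1}^{j_1}(\nu_j-M\nu_{j-1})\,YH^{j-1}\succeq0 .
\end{equation}

\emph{Step 4: truncation.} Let $r:=e^{1/(2q)}$. Then $\Lambda(r)\le2q^2$, $V(r)\le2\cdot4^q$, $Y(r)\le2q$ and $\lambda\le49q^2\,61^q$. Therefore
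\[
|{-\Lambda}+\lambda H|_r\le2q^2+196q^3\,244^q\le m,
\]
and so $|U|_r\le e^m$ and $|1/U|_1\le e^m$.

Let $U_*$ be the Taylor polynomial of $U$ of order $q+5qm$. Then $|U-U_*|_1\le r^{-5qm}e^m=e^{-3m/2}$, so $|1-U_*/U|_1\le e^{-m/2}\le\frac12$. Hence $U_*$ has no zero in $|z|\le1$, and $|1/U_*|_1\le2e^m$. By \eqref{eq:pos}, the polynomial $\mathsf k:=\bigl(U_*-(1-z)^q\bigr)/z^q$ has the required properties.
\end{proof}

\end{document}
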